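# Finite-Sample Confidence Bounds of Gaussian Width for Monotone U-Statistics and Black-Box $f$-DP Audits

Claude

*Autonomous unpublished manuscript*

## Abstract

A black-box audit of $f$-differential privacy ($f$-DP) typically examines one point of a trade-off curve by counting the errors of a classifier. The area under the curve, and the error rates of a repeated mechanism, are instead estimated by U-statistics. The standard intervals for these are either asymptotic or wider than necessary.

We give an explicit p-value for the mean of any multi-sample U-statistic whose kernel takes values in $[0,1]$ and is monotone in each sample. For independent observations, it is valid for all distributions, sample sizes and levels. It has no tuning parameter and yields the Clopper–Pearson bound for Bernoulli data. For fixed distributions, a non-constant kernel and samples of comparable size $n$, the resulting confidence bound loses only $O_P(1/n)$ against the normal approximation.

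For the Mann–Whitney statistic we deduce an explicit self-normalized inequality with the exact Gaussian tail. This gives a finite-sample test for the nonparametric Behrens–Fisher problem. As an application, we obtain score-based $f$-DP audits that use the whole curve, or that check a claim about non-adaptive composition from runs of a single step.

## 1 Introduction

In $f$-DP [9], the privacy of a mechanism is described by the trade-off between the two errors of a test that tries to tell neighboring datasets apart. Askin et al. [2] showed how to estimate this curve from black-box samples and how to audit a claim about it. Their finite-sample guarantee concerns a single point of the curve and rests on Hoeffding's inequality. They decline the narrower Bayesian intervals of [19, 25], because posterior probabilities need not control false alarms.

Other quantities of interest are not plain averages over runs. The area under an attack's ROC curve compares every run on one dataset with every run on the other. The error rates of an $L$-fold repetition of a mechanism can be estimated from all $L$-tuples of single runs. When each run trains a model, such reuse is valuable, but it destroys the independence behind exact binomial methods. We pursue two goals.

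- **Confidence bounds:** Bound such quantities with guaranteed coverage at every sample size, and with the asymptotic width of the normal approximation.
- **Auditing:** Use these bounds to test $f$-DP claims, with no assumption on the output distributions for false-alarm control.

### Contributions

The quantities above are means of U-statistics with monotone kernels. We show that this property suffices.

1. We construct a valid p-value for every monotone $[0,1]$-valued kernel, of any degree and on any number of independent samples (Theorem 4.1). Apart from an explicit boundary term, it is a flat-prior posterior probability.
2. For fixed laws, a non-constant kernel and comparable sample sizes, its confidence bound loses only $O_P(1/n)$ against the normal bound with known variance (Theorem 4.2).
3. For the Mann–Whitney statistic we obtain a closed-form Gaussian tail bound that needs no lower bound on the variance (Theorem 4.3).
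4. We derive $f$-DP auditors for a fixed or independently learned score, including auditors for non-adaptive composition (Theorem 5.2).

For the mean of one sample, a tuning-free test that is valid and efficient is known through the recent proof of Gaffke's conjecture [12, 17, 22]. We know of no earlier test of this kind for nonlinear U-statistics in general, or for the Mann–Whitney statistic in particular.

**Paper Organization.** Section 2 fixes notation and Section 3 explains the idea. Sections 4 and 5 treat the two goals, and Section 6 gives examples. Related work and open questions follow in Sections 7 and 8. All proofs are in the Appendix.

## 2 Preliminaries

We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $\operatorname{avg}$ for a uniform average.

### 2.1 $f$-Differential Privacy

Fix neighboring datasets $D,D'$. The trade-off function $T(\alpha)$ of a mechanism $M$ is the smallest type-II error of a level-$\alpha$ test of $M(D)$ against $M(D')$. An $f$-DP claim implies $T\ge f$, where $f$ is itself a trade-off function. We write $M^{\otimes L}$ for the mechanism that releases $L$ independent runs of $M$.

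### 2.2 U-statistics

We observe $k$ independent samples of real numbers. Sample $j$ consists of $n_j$ i.i.d. observations. Let $\mathcal I$ index all observations $X_p$.

Fix degrees $1\le r_j\le n_j$, and put $r=\sum_j r_j$. A *block* is a subset of $\mathcal I$ with $r_j$ indices from sample $j$, for each $j$. The largest number of disjoint blocks is
$$N=\min_j\lfloor n_j/r_j\rfloor .$$

A kernel $h$ assigns a value $h_v$ to the observations in a block $v$. It is symmetric within each sample. The target and its U-statistic estimator are
$$\theta_0=\mathbb E h_v,\qquad \hat\theta=\operatorname{avg}_v h_v .$$

**Assumption 1.** The kernel is measurable, takes values in $[0,1]$, and is nondecreasing in every argument.

A kernel that is nonincreasing in some sample is covered by changing the sign of that sample. For example, $h(x,y)=\mathbb 1\{x<y\}$ gives the Mann–Whitney statistic. Ties may also be given weight $1/2$.

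For $p\in v$ in sample $j$, let $g_j(X_p)=\mathbb E[h_v\mid X_p]$ and $\zeta_j=\operatorname{Var}g_j(X_p)$. Put
$$\sigma^2=\sum_j r_j^2\zeta_j/n_j .$$
If some $\zeta_j>0$ and $N\to\infty$ with all $n_j=O(N)$, then $(\hat\theta-\theta_0)/\sigma$ is asymptotically standard normal [21, Ch. 12].

### 2.3 Two tools

**Theorem 2.1 (Harris's inequality; see [10]).** Let $X$ have independent real coordinates. If $F$ and $G$ are bounded and measurable, $F$ is coordinatewise nondecreasing and $G$ is coordinatewise nonincreasing, then $\mathbb E[F(X)G(X)]\le\mathbb EF(X)\,\mathbb EG(X)$.

**Theorem 2.2 (Monotone column permanents [4]).** Let $A$ be a real square matrix whose columns are nonincreasing from top to bottom. Then the polynomial $y\mapsto\operatorname{per}\big((y+A_{ij})_{i,j}\big)$ has only real zeros.

Theorem 2.2 is used only for Theorem 4.3.

## 3 Overview of Techniques

Suppose we want to test $\theta_0\le\theta$. Choose $N$ disjoint blocks and bet an amount $t$ on each. This gives the wealth $\prod_v(1+t(h_v-\theta))$. Averaging over all choices of blocks produces a polynomial $W(t)$.

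The averaging removes the noise caused by the choice of blocks. Heuristically, for small $t$,
$$W(t)\approx\exp(uZ-u^2/2),\qquad u=N\sigma t,\quad Z=(\hat\theta-\theta)/\sigma .$$
The share of $\int W$ that lies on $t<0$ is then about $\Phi(-Z)$, the p-value of the normal approximation.

To make this valid in finite samples, we use the fact that $W'$ is a weighted sum of the same polynomials computed with one block deleted. Integrating this identity over $t>0$ and over $t<0$ gives multipliers $G_v\ge0$ such that, for every dataset,
$$\mathbb 1\{\text{reject}\}\le\gamma+N\operatorname{avg}_v(h_v-\theta)G_v .$$
We choose the rejection region so that $G_v$ is nonincreasing in the observations of block $v$. By Harris's inequality, every summand then has nonpositive mean, and the level is at most $\gamma$.

## 4 Goal 1: Confidence Bounds

### 4.1 A valid p-value

Fix $\theta\in(0,1)$ and write $x_v=h_v-\theta$. A *packing* of length $\ell$ in $S\subseteq\mathcal I$ is an ordered tuple of $\ell$ disjoint blocks contained in $S$. Define
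$$w_\ell(S;t)=\operatorname*{avg}_{\text{packings }(v_1,\dots,v_\ell)\text{ in }S}\ \prod_{i=1}^{\ell}(1+tx_{v_i}),$$
with $w_0=1$. Put
$$W(t)=w_N(\mathcal I;t),\qquad W_v(t)=w_{N-1}(\mathcal I\setminus v;t).$$

Let $a=1/(1-\theta)$ and $b=1/\theta$. All factors are nonnegative on the *window* $[-a,b]$. Set
$$I_v^-=\int_{-a}^0W_v(t)\,dt,\qquad I_v^+=\int_0^bW_v(t)\,dt .$$

Let $*$ denote a block formed by the $r_j$ largest observations of each sample $j$. We call $\mathcal I\setminus *$ the *trimmed data*. If $\hat\theta\le\theta$, put $K_\theta=1$. Otherwise, put
$$K_\theta=\frac{I_*^-+J}{I_*^-+J+I_*^+},\qquad J=\frac{W(-a)}{N(\hat\theta-\theta)} .\tag{1}$$
For a level $\gamma\in(0,1)$, the lower confidence bound is
$$\underline\theta=\sup\{\theta\in(0,1):K_\theta\le\gamma\},\qquad \sup\emptyset=0 .$$

**Theorem 4.1.** Suppose Assumption 1 holds. For all distributions, all $N\ge1$ and all $\gamma\in(0,1)$:

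1. If $\theta_0\le\theta$, then $\Pr[K_\theta\le\gamma]\le\gamma$.
2. $K_\theta$ is nondecreasing in $\theta$, and $\Pr[\underline\theta\le\theta_0]\ge1-\gamma$.

Part 1 also holds for any fixed smaller window with $a\ge0$ and $b>0$. It holds as well for independent, non-identically distributed observations with $\mathbb Eh_v\le\theta$ for every block.

An upper bound follows by applying the theorem to $1-h$ with all signs reversed.

**Remark 1.** When $\theta=\theta_0$, $W(t)$ is a likelihood ratio. It belongs to the model in which a hidden uniform packing is drawn and the law of each of its blocks is tilted by $1+tx_v$. Apart from the term $J$, formula (1) is thus the posterior probability of $t<0$, under a flat prior and given the trimmed data.

### 4.2 Width of the bound

**Theorem 4.2.** Suppose Assumption 1 holds. Fix the kernel and the distributions, and suppose $h_v$ is not almost surely constant. Fix $\gamma\in(0,1/2)$ and put $z=\Phi^{-1}(1-\gamma)$. If $N\to\infty$ with all $n_j=O(N)$, then $\sigma^2$ has exact order $1/N$, and
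$$\underline\theta\ \ge\ \hat\theta-z\sigma-O_P(1/N).$$

The constant $z$ cannot be reduced. By asymptotic normality, a bound of the form $\hat\theta-z'\sigma+o_P(\sigma)$ with $z'<z$ would undercover.

### 4.3 A closed form for the Mann–Whitney statistic

Take two samples with $r_1=r_2=1$ and $N\ge3$, and put $\nu=N-1$. On the trimmed data, let
$$\tilde\theta=\operatorname{avg}_vh_v,\qquad \tilde s^2=\tilde\theta^2-\operatorname*{avg}_{v\cap v'=\emptyset}h_vh_{v'} .$$
These are the U-statistic and the usual unbiased variance formula, evaluated after one observation is removed from each sample. Trimming costs little, since $0\le\hat\theta-\tilde\theta\le 1/n_1+1/n_2$.

**Theorem 4.3.** In this setting, suppose Assumption 1 holds. Then $\tilde s^2\ge0$, and for all distributions and all $z\ge0$,
$$\Pr\left[\tilde\theta-\theta_0\ \ge\ z\sqrt{\tilde s^2+\frac{(\tilde\theta-\theta_0)^2}{\nu}+\frac1{\nu^2}}+\frac{2+z^2/2}{\nu}\right]\le\Phi(-z).$$

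The two laws may differ arbitrarily and may have atoms. The sample sizes may be unbalanced.

### 4.4 Computation

In general, (1) averages over exponentially many packings. The next result gives two ways around this.

**Proposition 4.4.** Suppose Assumption 1 holds.

1. For $h(x,y)=\mathbb 1\{x<y\}$, the value $K_\theta$ can be computed with $O(N^2)$ arithmetic operations after ranking the data.
2. For any kernel there is a randomized test of $\theta_0\le\theta$ that uses $O(N^5)$ kernel evaluations and has level at most $\gamma$ at every sample size. Under the conditions of Theorem 4.2, with $\theta=\theta_0-u\sigma$ and $u$ fixed, its asymptotic power is at least $\Phi(u-z)$.

## 5 Goal 2: Auditing $f$-DP

### 5.1 From claims to kernels

Let $\psi$ be a real-valued score on the outputs of $M$. Let $X_1,\dots,X_n$ be the scores of independent runs on $D$, and $Y_1,\dots,Y_n$ those on $D'$. We audit a claim $f$ about $M^{\otimes L}$. The case $L=1$ is the setting of [2].

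Each of the following kernels is paired with a benchmark $\theta_f$.

| Audit | Kernel $h$ | Benchmark $\theta_f$ |
|---|---|---|
| Area | $\mathbb 1\{\sum_{i\le L}x_i<\sum_{i\le L}y_i\}$ | $1-\int_0^1f$ |
| Point | $\lambda\mathbb 1\{\sum_{i\le L}x_i\le\tau\}+(1-\lambda)\mathbb 1\{\sum_{i\le L}y_i>\tau\}$ | $1-\min_\alpha\{\lambda\alpha+(1-\lambda)f(\alpha)\}$ |
| Weighted area ($L=1$) | $\mathbb 1\{y>\text{the }i\text{-th largest of }x_1,\dots,x_d\}$ | $1-\mathbb Ef(B)$, $B\sim\mathrm{Beta}(i,d+1-i)$ |

Here $\lambda\in[0,1]$, $\tau\in\mathbb R$ and $1\le i\le d$. The area kernel needs no threshold. The last kernel emphasizes false positive rates near $i/(d+1)$. All three satisfy Assumption 1 after a sign change of the $X$-sample.

**Lemma 5.1.** If the trade-off function of $M^{\otimes L}$ is at least $f$, then $\theta_0\le\theta_f$ for each of these kernels.

### 5.2 The auditor

**Algorithm 1.**

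1. Choose a score and a kernel, either in advance or from independent pilot runs.
2. Collect $n$ fresh runs of $M$ on each dataset, enough for one block.
3. Compute $\underline\theta$ at level $\gamma$.
4. Report a violation of $f$ if $\underline\theta>\theta_f$.

**Theorem 5.2.**

1. For every mechanism and every such $n$, the probability that Algorithm 1 reports a violation of any true claim $f$ is at most $\gamma$.
2. Fix the mechanism, the score, a kernel that is not almost surely constant, and $\gamma<1/2$. Let $f_n$ be claims with $(\theta_0-\theta_{f_n})/\sigma\to u\in(-\infty,\infty]$. Then
$$\liminf_{n\to\infty}\Pr[\text{a violation of }f_n\text{ is reported}]\ge\Phi(u-z).$$

In particular, a fixed claim with $\theta_f<\theta_0$ is rejected with probability tending to one. Neither densities nor strict convexity of the curve are needed. Like other score-based audits, this one can refute a claim but cannot certify it.

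## 6 Examples

The figures below are analytic. No simulations were run. Numerical comparisons are asymptotic and use $\gamma=0.05$.

**Bernoulli data.** Take one sample with $h(x)=x$ on $\{0,1\}$, and suppose there are $y>n\theta$ successes. Then $J=0$. Under the substitution $p=\theta+t\theta(1-\theta)$, the polynomial $W_*$ is proportional to $p^{y-1}(1-p)^{n-y}$. Hence
$$K_\theta=\Pr[\mathrm{Beta}(y,n-y+1)\le\theta]=\Pr[\mathrm{Bin}(n,\theta)\ge y].$$
This is the Clopper–Pearson p-value, so Theorem 4.1 can hold with equality.

**Area under the curve.** For equal continuous laws and $n_1=n_2=n$, we have $\sigma^2=1/(6n)$. Our margin is $0.67/\sqrt n$, while Hoeffding's U-statistic bound [15] gives $1.22/\sqrt n$. Even a Chernoff-type margin $\sigma\sqrt{2\ln(1/\gamma)}$ with the correct variance needs $2.2$ times as many runs as ours.

**Gaussian mechanism.** With unit sensitivity and unit noise, the symmetric point of the curve has $\alpha=\beta=\Phi(-1/2)$. The margin for $(\alpha+\beta)/2$ is $1.48/\sqrt n$ for the box of [2], and $0.54/\sqrt n$ for our point kernel. This is a factor of about $7.6$ in runs.

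**Composition.** Suppose Gaussian scores are summed over $L$ runs and thresholded at false positive rate $\alpha=\Phi(-c)$. Grouping $n$ runs into disjoint compositions estimates $\alpha$ with variance $L\alpha(1-\alpha)/n$. The U-statistic has asymptotic variance $L^2\zeta/n$. Here $\zeta$ is the covariance of the two threshold indicators for a normal pair with correlation $1/L$, so $L\zeta\to\varphi(c)^2$ as $L\to\infty$. For $\alpha=10^{-3}$, the variance ratio tends to about $88$. For each fixed $L$, Theorems 4.1 and 4.2 retain the full asymptotic gain from reuse.

## 7 Related Work

**Privacy auditing.** Our setting and the use of pilot runs follow [2]. Kutta et al. [16] give sequential classifier audits. Shi, Wang and Ma [20] study when trade-off functions are testable. Bayesian audits [19, 25] use a posterior on two error rates, which differs from the posterior in Remark 1. Theorem 4.1 makes no statement about their intervals.

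**Bounds for means.** Vlassis and Thomas [22] proved Gaffke's conjecture [12] that a Dirichlet-based p-value for nonnegative means is valid. Ming et al. [17] showed that the associated interval is asymptotically efficient. These are the closest results in spirit, and we claim no improvement on them for a single mean. They treat averages of independent variables, whereas the terms of a U-statistic overlap.

**Bounds for U-statistics.** The procedures of DeLong et al. [8] and of Brunner and Munzel [5] are asymptotic. Finite-sample bounds for the Mann–Whitney parameter go back to Birnbaum and McCarty [3]. Concentration bounds [1, 15] and their empirical Bernstein refinements [26] do not attain the normal quantile.

First-order efficiency with valid coverage can also be assembled from existing tools. One can apply a bound for means to disjoint groups of growing size, which requires choosing that size and discards comparisons between groups. Alternatively, one can correct a normal bound by a Berry–Esseen estimate [6], whose constants grow as the variance shrinks. Theorem 4.1 needs neither device, and the correction terms in Theorem 4.3 are uniform over all distributions.

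**Borrowed ideas.** Averaging over disjoint blocks is due to Hoeffding [15]. Betting products and their mixtures appear in [7, 23, 24]. Ming, Shen and Wang [18] use a correlation argument to bound optimized products of e-values. Our multipliers $G_v$ are a discrete analogue of the solution to Stein's equation for a half-line. The logarithmic inequality in Appendix A.3 extends one from [11] to negative $t$. The gamma tail comparison there is of the signed-root type studied in [14]. The recursion in Proposition 4.4 is classical rook theory [13].

## 8 Conclusion and Future Work

For bounded monotone kernels, one can reuse observations across all blocks while keeping guaranteed coverage and the asymptotic Gaussian width. Beyond privacy, this covers the signed-rank parameter $\Pr[X_1+X_2>0]$ without a symmetry assumption. It also covers the reliability of a coherent system of independent components, estimated from component tests.

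Our proof uses monotonicity in an essential way. It does not cover scores trained on the audit sample or adaptive composition. Theorem 4.2 is not uniform in the degree of the kernel. The general algorithm of Proposition 4.4 is polynomial but expensive, and faster algorithms for composition kernels would be useful.

## Appendix A: Proofs for Goal 1

### A.1 Validity

In a uniform packing of length $N$, each position holds a uniform block. Given that this block is $v$, the other blocks form a uniform packing of $\mathcal I\setminus v$. Therefore
$$W(t)=\operatorname{avg}_v(1+tx_v)W_v(t),\qquad W'(t)=N\operatorname{avg}_vx_vW_v(t).\tag{2}$$

**Lemma A.1.**

1. $W(t)$ and $W_v(t)$ are nondecreasing in every observation for $t\in[0,b]$. They are nonincreasing for $t\in[-a,0]$.
2. For every $v$, we have $W_v\ge W_*$ on $[0,b]$ and $W_v\le W_*$ on $[-a,0]$.
3. If $\hat\theta\ge\theta$, then $W(-a)\le W_*(-a)$.

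**Proof.** Each factor $1+tx_v$ is nonnegative and has the stated monotonicity, which gives part 1.

Within each sample, the sorted observations in $\mathcal I\setminus v$ dominate those in $\mathcal I\setminus *$ coordinatewise. Part 2 follows from part 1 and symmetry.

Finally, (2) and part 2 give $W(-a)\le(1-a(\hat\theta-\theta))W_*(-a)$. ∎

**Proof of Theorem 4.1.** On the event $\{\hat\theta>\theta\}$, define
$$\Delta_v=\gamma I_v^+-(1-\gamma)(I_v^-+J).$$
By Lemma A.1(2), $\Delta_*=\min_v\Delta_v$. The rejection region is therefore
$$\mathcal R=\{K_\theta\le\gamma\}=\{\hat\theta>\theta,\ \Delta_v\ge0\text{ for all }v\}.$$
Define
$$G_v=\begin{cases}\gamma I_v^+&\text{outside }\mathcal R,\\ (1-\gamma)(I_v^-+J)&\text{on }\mathcal R.\end{cases}$$
Then $G_v=\gamma I_v^+-\mathbb 1_{\mathcal R}\Delta_v$ and $0\le G_v\le\gamma I_v^+$. In particular, $G_v$ is bounded.

*Step 1: a pointwise inequality.* We claim that
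$$\mathbb 1_{\mathcal R}\le\gamma+N\operatorname{avg}_vx_vG_v .\tag{3}$$
We use (2) and $W(0)=1$. Outside $\mathcal R$, the right side equals
$$\gamma+\gamma\big(W(b)-1\big)=\gamma W(b)\ge0 .$$
On $\mathcal R$, it equals
$$\gamma+(1-\gamma)\big(1-W(-a)+N(\hat\theta-\theta)J\big)=1 .$$

*Step 2: monotonicity of the multipliers.* Increasing an observation cannot decrease $\hat\theta$ or increase $W(-a)$. So $J$ is nonincreasing on the increasing set $\{\hat\theta>\theta\}$, and each $\Delta_v$ is nondecreasing there. It follows that $\mathcal R$ is an increasing set. Since $\Delta_v\ge0$ on $\mathcal R$, the function $\mathbb 1_{\mathcal R}\Delta_v$ is nondecreasing everywhere.

The term $I_v^+$ does not depend on the observations in $v$. Hence $G_v$ is nonincreasing in those observations.

*Step 3: expectations.* Condition on all observations outside $v$. Harris's inequality gives
$$\mathbb E[x_vG_v\mid X_{\mathcal I\setminus v}]\le\mathbb E[x_v]\;\mathbb E[G_v\mid X_{\mathcal I\setminus v}]\le0 .$$
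Taking expectations in (3) proves part 1. The argument used only independence, $\mathbb Ex_v\le0$, and nonnegativity of the factors on the window. Both extensions follow.

For part 2, let $\theta<\hat\theta$ decrease.

- The positive part of the window grows and its factors increase, so $I_*^+$ does not decrease.
- The negative part shrinks and its factors decrease, so $I_*^-$ does not increase.
- We have $W(-a)=(1-\theta)^{-N}\operatorname{avg}\prod_i(1-h_{v_i})$, so $J$ does not increase.

Thus $K_\theta$ is nondecreasing in $\theta$. If $\theta_0\in(0,1)$, the event $\underline\theta>\theta_0$ implies $K_{\theta_0}\le\gamma$, and part 1 applies. If $\theta_0=0$, then $\hat\theta=\underline\theta=0$ almost surely. The case $\theta_0=1$ is trivial. ∎

### A.2 Width

We begin with a deterministic expansion. Let $\ell\ge2$. Suppose the part $S_j$ of $S\subseteq\mathcal I$ in sample $j$ has $m_j\ge\ell r_j$ points, and put $\pi_j=\ell r_j/m_j$.

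Let $\bar x$ be the average of $x_v$ over blocks in $S$. Let $\bar x_p$ be the average over those blocks that contain $p$. Define
$$V_S=\sum_jr_j\pi_j\operatorname*{avg}_{p\in S_j}(\bar x_p-\bar x)^2 .$$
This quantity does not depend on $\theta$.

**Lemma A.2.** For $|t|\le1/2$,
$$\frac{d}{dt}\ln w_\ell(S;t)=\ell\bar x-t\ell V_S+O(1+\ell t^2+\ell\bar x^2),$$
where the implied constant depends only on $r$.

**Proof.** *Step 1: replacing one point.* Let $A$ admit a packing of length $q\ge1$. Let $A'$ arise from $A$ by replacing a point $p$ with a point $p'\notin A$ of the same sample $j$. This changes at most one factor of each packing, and all factors lie in $[1-|t|,1+|t|]$. Hence
$$w_q(A';t)/w_q(A;t)=e^{O(|t|)} .\tag{4}$$

Give each packing of length $q$ in $A$ a probability proportional to its product. A block $u$ then occurs with probability
$$\mu(u)=\frac{q\,(1+tx_u)\,w_{q-1}(A\setminus u;t)}{\sum_{u'}(1+tx_{u'})\,w_{q-1}(A\setminus u';t)} .$$
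Any two of the sets $A\setminus u$ differ by at most $r$ replacements. By (4), $\mu(u)$ equals $q(1+O(|t|))$ divided by the number of blocks in $A$. A fraction $r_j/|A_j|$ of these blocks contain $p$, and $qr_j/|A_j|\le1$. Therefore
$$\begin{aligned}\frac{w_q(A';t)}{w_q(A;t)}&=1+\sum_{u\ni p}\mu(u)\frac{t(x_{u-p+p'}-x_u)}{1+tx_u}\\&=1+t\,\frac{qr_j}{|A_j|}\operatorname*{avg}_{u\ni p}(x_{u-p+p'}-x_u)+O(t^2).\end{aligned}\tag{5}$$

*Step 2: deleting a block.* Apply (5) with $q=\ell-1$, $A=S\setminus v$ and $p'\in v$. The coefficient $qr_j/|A_j|$ is $\pi_j+O(1/\ell)$. The average is $\bar x_{p'}-\bar x_p+O(1/\ell)$, because a uniform block in $S$ through one point contains any given other point with probability at most $1/\ell$.

Let $j(p)$ denote the sample of $p$, and put
$$\xi_v=\sum_{p\in v}\pi_{j(p)}(\bar x_p-\bar x).$$
Any two blocks are connected by at most $r$ replacements. Taking logarithms in (5), which (4) permits, and summing along such a path gives
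$$w_{\ell-1}(S\setminus v;t)=H(t)\big(1-t\xi_v+O(t^2+|t|/\ell)\big).$$
Here $H(t)>0$ does not depend on $v$, and the expression in parentheses is $e^{O(|t|)}$.

*Step 3: the derivative.* Since $\operatorname{avg}_{p\in S_j}\bar x_p=\bar x$, we have $\operatorname{avg}_vx_v\xi_v=V_S$. The identities (2), applied to $S$ and $\ell$, now give
$$w_\ell'(S;t)=\ell H(t)\big(\bar x-tV_S+O(t^2+|t|/\ell)\big),\qquad w_\ell(S;t)=H(t)e^{O(|t|)} .$$
Divide and use $|t\bar x|\le t^2+\bar x^2$. ∎

**Proof of Theorem 4.2.** Constants may depend on the kernel, the laws, $\gamma$ and the bound on $n_j/N$. Since $h_v$ is not constant, $\theta_0\in(0,1)$.

*Step 1: non-degeneracy.* Replace an observation $X$ of sample $j$ in $v$ by an independent copy $X'$, and call the new kernel value $h_v'$. By monotonicity,
$$\mathbb E|h_v-h_v'|=\mathbb E\big[\operatorname{sign}(X-X')\,(g_j(X)-g_j(X'))\big].$$
If all $\zeta_j$ were zero, these expectations would vanish. The Efron–Stein inequality would then make $h_v$ constant. So $V:=N\sigma^2$ is bounded away from $0$ and $\infty$. Put $\eta=(NV)^{-1/2}$.

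*Step 2: the trimmed data.* Take $S=\mathcal I\setminus *$ and $\ell=N-1$ in Lemma A.2. Trimming changes each block average by $O(1/N)$. In particular, $\bar x=\hat\theta-\theta+O(1/N)$.

Let $\hat h_p$ be the average of $h_v$ over all blocks through $p$. Two independent uniform blocks through $p$ share another point with probability at most $r/N$. Otherwise, their kernel values are independent given $X_p$. Hence $\mathbb E(\hat h_p-g_j(X_p))^2=O(1/N)$.

The empirical variance of the $\bar x_p$ in sample $j$ is therefore $\zeta_j+O_P(N^{-1/2})$. Also $\pi_j=Nr_j/n_j+O(1/N)$. So $V_S=V+O_P(N^{-1/2})$.

Since $N|t|\,|V_S-V|\le Nt^2+N(V_S-V)^2$, Lemma A.2 yields, for all $\theta$ and $|t|\le1/2$,
$$\Big|(\ln W_*)'(t)-N(\hat\theta-\theta)+t/\eta^2\Big|\le C\big(R_N+Nt^2+N(\hat\theta-\theta)^2\big).\tag{6}$$
Here $R_N=1+N(V_S-V)^2=O_P(1)$.

*Step 3: negative $t$ away from zero.* Fix $t_0\in(0,1/2]$. We claim that for some $c>0$, with probability tending to one,
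$$W_*(t)\le e^{-cN}\quad\text{whenever }|\theta-\theta_0|\le N^{-1/3}\text{ and }-a\le t\le-t_0 .\tag{7}$$
Put $s=-t/(1-t\theta)$, which lies in $[s_0,1]$ for $s_0=t_0/2$. Then $1+tx_v=(1-sh_v)/(1-s\theta)$. Replacing $\theta$ by $\theta_0$ in the denominators changes $W_*$ by a factor $e^{o(N)}$. It thus suffices to bound
$$\Lambda_v(s)=\operatorname*{avg}_{\text{packings in }\mathcal I\setminus v}\ \prod_{i=1}^{N-1}\frac{1-sh_{v_i}}{1-s\theta_0}$$
uniformly in $v$ and $s$.

Choose $j$ with $\zeta_j>0$, and let $\Sigma$ be the sum of $g_j(X_p)-\theta_0$ over sample $j$. The event
$$\mathcal G=\{\Sigma\ge-(N-1)s_0\zeta_j/2\}$$
has probability tending to one.

Each product in $\Lambda_v(s)$ is a probability density with respect to the law of the data. Under this tilted law, the blocks of the packing and the remaining points are independent. For a point of sample $j$ inside the packing, $g_j(X_p)-\theta_0$ has mean $-s\zeta_j/(1-s\theta_0)\le-s_0\zeta_j$. So $\Sigma$ is a sum of $O(N)$ bounded independent terms with total mean at most $-(N-1)s_0\zeta_j$. Hoeffding's inequality gives
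$$\mathbb E[\Lambda_v(s)\mathbb 1_{\mathcal G}]\le e^{-c'N}$$
for some $c'>0$, uniformly in $v$ and $s$.

Apply Markov's inequality and a union bound over the polynomially many blocks and a grid of mesh at most $1/N$ in $[s_0,1]$. Between grid points, the numerator products are nonincreasing in $s$, and $(1-s\theta_0)^{N-1}$ changes by a bounded factor. This proves (7).

*Step 4: conclusion.* Fix $B\ge1$ and take $\theta=\hat\theta-z\sigma-B/N$. Then $N(\hat\theta-\theta)=z/\eta+B$. With probability tending to one, $|\theta-\theta_0|\le N^{-1/3}$.

For $N\ge B^2$, the term $N(\hat\theta-\theta)^2$ is bounded independently of $B$. So (6) gives
$$(\ln W_*)'(t)\ge z/\eta-t/\eta^2+B-C_1R_N-C_1Nt^2 .$$
Here and below, the constants $C_i$ do not depend on $B$. Work on the event $C_1R_N\le B/2$. Integrating from zero gives, for $|\eta u|\le1/2$,
$$\begin{aligned}\ln W_*(\eta u)&\ge zu-u^2/2+\eta(Bu/2-C_2u^3)&&(u\ge0),\\ \ln W_*(\eta u)&\le zu-u^2/2+C_2\eta|u|^3&&(u\le0).\end{aligned}$$

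Choose $t_0$ so that $C_2t_0\le1/4$, and integrate over $|u|\le t_0/\eta$. On the positive side, use $e^y\ge1+y$. On the negative side, use $e^y\le1+ye^y$ together with $C_2\eta|u|^3\le u^2/4$. By (7) and Lemma A.1(3), the rest of $I_*^-$ and the term $J$ are exponentially small. For large $N$ we obtain
$$\frac{I_*^+}{\eta}\ge\frac{\Phi(z)}{\varphi(z)}+\eta\Big(\frac B4-C_3\Big),\qquad\frac{I_*^-+J}{\eta}\le\frac{\Phi(-z)}{\varphi(z)}+C_3\eta .$$
Since $\gamma\Phi(z)=(1-\gamma)\Phi(-z)$, these bounds imply $K_\theta\le\gamma$ once $B\ge4C_3/\gamma$. For such $B$,
$$\limsup_N\Pr[\underline\theta<\hat\theta-z\sigma-B/N]\le\limsup_N\Pr[C_1R_N>B/2].$$
The right side tends to zero as $B\to\infty$. ∎

### A.3 The closed form

**Lemma A.3.** Let $\Gamma_\kappa$ be gamma distributed with shape $\kappa>0$ and unit scale. For $z\ge0$,
$$\Pr[\Gamma_\kappa\ge\kappa+z\sqrt\kappa+z^2/2]\le\Phi(-z).$$

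**Proof.** Write $\Gamma_\kappa=\kappa e^Y$, and put
$$u(y)=\operatorname{sign}(y)\sqrt{2\kappa(e^y-1-y)} .$$
This function is smooth and increasing. For $y\ne0$, its second derivative has the sign of
$$\operatorname{sign}(y)\big(2e^y(e^y-1-y)-(e^y-1)^2\big)=2e^y\,|\sinh y-y| ,$$
so $u$ is convex.

The density of $Y$ is proportional to $\varphi(u(y))$. The density of $u(Y)$ is therefore $\varphi$ times a nonincreasing function, and $\Pr[u(Y)\ge z]\le\Phi(-z)$.

Now let $q=z/\sqrt\kappa$ and $e^y=1+q+q^2/2$. Then $0\le y\le q$, so $e^y-1-y\ge q^2/2$ and $u(y)\ge z$. ∎

**Proof of Theorem 4.3.** If $\theta_0\in\{0,1\}$, the kernel is almost surely constant and the claim is trivial. Otherwise, take $\theta=\theta_0$.

*Step 1: factorization.* The trimmed samples have sizes $\nu$ and $m\ge\nu$. Form an $m\times m$ matrix $A$ whose rows are indexed by the sample of size $m$ in decreasing order. Its first $\nu$ columns hold the kernel values, and its other columns are zero. Then
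$$\operatorname{per}\big((y+A_{ij})\big)=m!\,y^{m-\nu}P(y),\qquad P(y)=\operatorname*{avg}_{\text{packings}}\prod_{i=1}^\nu(y+h_{v_i}).$$
By Theorem 2.2, $P(y)=\prod_{i=1}^\nu(y+\rho_i)$ with real $\rho_i$. Since $P$ has no zeros with $y>0$ or $y<-1$, all $\rho_i$ lie in $[0,1]$. Comparing the coefficients of $y^{\nu-1}$ and $y^{\nu-2}$ gives
$$\sum_i\rho_i=\nu\tilde\theta,\qquad\sum_i(\rho_i-\tilde\theta)^2=\nu(\nu-1)\tilde s^2 .$$
In particular, $\tilde s^2\ge0$.

With $y_i=\rho_i-\theta\ge-1$, we have $W_*(t)=\prod_i(1+ty_i)$. Put
$$Z=\sum_iy_i=\nu(\tilde\theta-\theta),\qquad Q=\sum_iy_i^2\le\nu^2\tilde s^2+\nu(\tilde\theta-\theta)^2 .$$
The event in the theorem implies
$$Z\ge z\sqrt{Q+1}+2+z^2/2 .\tag{8}$$
By Theorem 4.1, it suffices to show that (8) implies $K_\theta\le\Phi(-z)$.

*Step 2: comparison with a gamma density.* For $-a<t<1$,
$$\frac{y_i}{1+ty_i}-y_i+\frac{ty_i^2}{1-t}=\frac{t^2y_i^2(1+y_i)}{(1-t)(1+ty_i)}\ge0 .$$
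Thus $(\ln W_*)'(t)\ge Z-tQ/(1-t)$. Define
$$F(t)=e^{t(Z-1+Q)}(1-t)^Q\qquad(t<1).$$
Integrating from zero gives $W_*(t)\ge e^tF(t)$ on $[0,1)$ and $W_*(t)\le e^tF(t)$ on $[-a,0]$. Since $b\ge1$, we get $I_*^+\ge\int_0^1F$.

*Step 3: the boundary term.* The statistic $\hat\theta$ is the average over $v$ of the U-statistics of $\mathcal I\setminus v$. Each of these is at least $\tilde\theta$. Hence $N(\hat\theta-\theta)\ge Z\ge1$.

The function $F$ is increasing on $(-\infty,0]$, and $a\ge1$. Lemma A.1(3) now gives
$$J\le W_*(-a)\le e^{-1}F(-1)\le\int_{-1}^0(1-e^t)F(t)\,dt .$$
Together with $I_*^-\le\int_{-\infty}^0e^tF(t)\,dt$, this shows $I_*^-+J\le\int_{-\infty}^0F$. Consequently,
$$K_\theta\le\frac{\int_{-\infty}^0F}{\int_{-\infty}^1F}=\Pr[\Gamma_{Q+1}\ge Z-1+Q].$$
By (8) and Lemma A.3 with $\kappa=Q+1$, the right side is at most $\Phi(-z)$. ∎

### A.4 Computation

**Proof of Proposition 4.4.** *Part 1.* Consider the full or the trimmed data, with sample sizes $\ell\le m$. Call two observations partners if their kernel value is $1$. The partner sets of the points in the sample of size $\ell$ are nested. Order these points so that the sets have sizes $d_1\le\dots\le d_\ell$.

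Let $R_{i,q}$ count the sets of $q$ disjoint partner pairs that use only the first $i$ of these points. We have $R_{i,0}=1$ and $R_{0,q}=0$ for $q\ge1$. Nesting gives
$$R_{i,q}=R_{i-1,q}+(d_i-q+1)R_{i-1,q-1}.$$
A uniform packing of length $\ell$ contains $q$ given disjoint pairs with probability $(m-q)!/m!$. Hence
$$w_\ell(S;t)=\sum_{q=0}^\ell R_{\ell,q}\frac{(m-q)!}{m!}\,t^q(1-t\theta)^{\ell-q}.$$
The recursion, the expansion by Horner's rule and termwise integration take $O(N^2)$ operations.

*Part 2.* If $N\le1/\gamma$, never reject. Otherwise, use the window $a=b=t_N$, where
$$t_N^2=\frac{\ln N}{(8r+2)N}\le\frac14 .$$
Let $\Lambda(t)$ be the product along a uniform packing of length $\ell$ in the full data ($\ell=N$) or the trimmed data ($\ell=N-1$). In the next two displays, the data are fixed and $|t|\le t_N$. Jensen's inequality and $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$ give
$$\mathbb E\Lambda(t)\ge e^{\ell t\bar x-Nt^2}.$$

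Reveal the at most $rN$ points of the packing one at a time. Two choices for the next point can be coupled by a transposition, which affects at most two blocks. So the martingale differences of $\sum_ix_{v_i}$ are at most $2$ in absolute value. Using $1+y\le e^y$ and Azuma's bound,
$$\mathbb E\Lambda(t)^2\le e^{2\ell t\bar x+8rNt^2}\le N\,(\mathbb E\Lambda(t))^2 .$$
By Minkowski's inequality, the same relative bound holds for integrals of $\Lambda$ over either half of the window.

By Chebyshev's inequality, $O(N^4)$ random packings estimate $I_*^+$, $I_*^-$ and $W(-a)$ to relative error $1/N$, and $\hat\theta$ to absolute error $1/N$, with total failure probability at most $1/N$. Insert the conservative endpoints into (1). Reject if the lower endpoint for $\hat\theta$ exceeds $\theta$ and the result is at most $\gamma-1/N$. By Theorem 4.1, the level is at most $\gamma$.

For the power, let $Z=(\hat\theta-\theta)/\sigma$, which converges in law to $\mathcal N(u,1)$. Since $t_N\to0$ and $Nt_N^3\to0$, inequality (6) gives
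$$\ln W_*(\eta y)=Zy-y^2/2+o_P(1)$$
uniformly over the window. Moreover, $t_N/\eta\to\infty$. On $\{Z\ge z\}$, Lemma A.1(3) yields $J/\eta\le W_*(-t_N)/Z=o_P(1)$. On this event, the computed value is thus $\Phi(-Z)+o_P(1)$, and the claim follows. ∎

## Appendix B: Proofs for Goal 2

**Proof of Lemma 5.1.** For the point kernel, let $\alpha$ and $\beta$ be the errors of the test that rejects when the sum of scores exceeds $\tau$. Then $\theta_0=1-\lambda\alpha-(1-\lambda)\beta$, and the claim gives $\beta\ge f(\alpha)$.

For the other kernels, let $F$ be the distribution function of the sum of $L$ scores on $D$. The test with threshold $c$ has type-I error $1-F(c)$. Its power is therefore at most $1-f(1-F(c))$.

Let $c$ be the $i$-th largest of $d$ independent draws from $F$. We can write $c=F^{-1}(1-B)$ with $B\sim\mathrm{Beta}(i,d+1-i)$, and then $1-F(c)\le B$. Since $f$ is nonincreasing, $\theta_0\le1-\mathbb Ef(B)$. The area kernel is the case $i=d=1$. ∎

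**Proof of Theorem 5.2.** Condition on the pilot runs. By Theorem 4.1, $\underline\theta\le\theta_0$ with probability at least $1-\gamma$. On that event, Lemma 5.1 gives $\underline\theta\le\theta_f$ for all true claims $f$ at once. This proves part 1.

For part 2, Theorem 4.2 gives
$$\frac{\underline\theta-\theta_{f_n}}{\sigma}\ge\frac{\hat\theta-\theta_0}{\sigma}+\frac{\theta_0-\theta_{f_n}}{\sigma}-z-o_P(1).$$
The first term on the right is asymptotically standard normal, and the second tends to $u$. ∎
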